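# The Exact Order of Buffer Overflow for Memoryless Sources under a Cramér Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the distribution of a memoryless source on a finite or countably infinite alphabet, sent losslessly over a channel that accepts one $M$-ary letter per source symbol. Suppose that $\log_2 M$ exceeds the Shannon entropy of $P$ and equals its Rényi entropy of order $1/(1+\beta)$, and that the Rényi entropy is finite at some smaller order. For geometric, Poisson and zeta sources, such a $\beta$ exists whenever $\log_2 M$ exceeds the Shannon entropy. Exponential penalties are used in this setting to optimize the exponent of the overflow probability. This paper determines the optimum up to a constant factor, over all encoders. With $B$ bits of total encoder memory, the greatest mean time to overflow is $\Theta(B^{\beta/2}2^{\beta B})$, and a time-invariant encoder attains it. If instead memory is unlimited and every symbol must be decoded within $d$ steps, the greatest mean time to error is $\Theta(M^{\beta d})$. Consequently a prefix code followed by a first-in first-out buffer, however the code is chosen, falls short of the best encoder with the same memory by an unbounded factor.

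## I. Introduction, Background, and Main Results

A variable-length code that feeds a fixed-rate channel needs a buffer, and a finite buffer can overflow. The usual remedy is to select the code by an exponential penalty instead of expected length. That rule is derived for one architecture, a code followed by a queue, and it concerns only the exponential rate at which overflow becomes rare. This paper asks how rare overflow can be made by any encoder with a given amount of memory.

The source emits independent symbols $X_1,X_2,\ldots$ from a finite or countable alphabet $\mathcal X$, with probabilities $p(i)>0$. The channel accepts one letter of $\{0,\ldots,M-1\}$ per symbol. A symbol may itself be a block of data, or a blank meaning that nothing arrived. We write $\lg$ for $\log_2$ and $x^n$ for $(x_1,\ldots,x_n)$.

An *$N$-state encoder* has at most $N$ states, an initial state, and a partial map that takes the current state and source symbol to a channel letter and a new state. It *overflows* at the first time $\tau$ at which the map is undefined. It must be *lossless* in the usual finite-state sense [15]: if there is no overflow by time $n$, then the letters $y^n$ and the state at time $n$ determine $x^n$. Its memory is $\lg N$ bits. This includes all buffers, registers and counters, but not the fixed transition table. For example, when $M$ is a power of two, a binary prefix code followed by a first-in first-out (FIFO) buffer of $B$ bits is such an encoder, with $N<2^{B+1}$.

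Campbell [3] related the $\beta$-exponential penalty $\beta^{-1}\lg\sum_i p(i)2^{\beta n(i)}$, for codeword lengths $n(i)$, to the Rényi entropy

$$H_\alpha(P)=\frac1{1-\alpha}\lg\sum_i p(i)^\alpha,\qquad \alpha=\frac1{1+\beta}.$$

Jelinek [4] showed, for finite alphabets, that the best overflow exponent of buffered block codes is the $\beta$ at which this entropy equals the channel rate. Variable-length-to-block codes have the same exponent [5]. Overflow probabilities and mean overflow times for a given code were studied in [6] and [7], and universal codes in [8]. Humblet [9] found the symbol-by-symbol code with the best exponent. Baer [1], [2] extended this optimization to geometric and light-tailed sources on infinite alphabets, which is the starting point of the present work. Chang and Sahai [10] found the corresponding exponent under a decoding deadline. To our knowledge, the optimum over all encoders has not been determined beyond its exponent in either problem, even for finite alphabets.

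Throughout we assume a Cramér condition: there is a $\beta>0$ such that, with $\alpha=1/(1+\beta)$,

$$H(P)<\lg M=H_\alpha(P),\qquad \sum_i p(i)^{\alpha'}<\infty\ \text{ for some }\alpha'<\alpha. \tag{1}$$

For a finite alphabet, this says that $H(P)<\lg M<\lg|\mathcal X|$. For geometric and Poisson distributions, and for power laws $p(i)=\Theta(i^{-s})$ with $s>1$, it holds whenever $\lg M>H(P)$, because $H_\alpha$ increases continuously to infinity as $\alpha$ decreases. Sources that violate (1) are not treated. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $P$ and $M$.

The main result, proved in Sections III–V, is that the least probability with which an $N$-state encoder overflows within $n$ symbols is

$$\Theta\big(\min(1,n\varepsilon_N)\big),\qquad \varepsilon_N\triangleq\big(N\sqrt{\lg N}\big)^{-\beta},$$

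uniformly in $N\ge2$ and $n\ge C\lg N$. The greatest mean time to overflow is $\Theta(1/\varepsilon_N)$. Thus the least memory that gives a mean time to overflow of $t$ is

$$\frac1\beta\lg t-\frac12\lg\lg t+O(1)\quad\text{bits}.$$

Section VI solves the deadline problem to the same precision. There $\varepsilon_N$ is replaced by $M^{-\beta d}$, with no polynomial factor. A FIFO buffer imposes a deadline, so a buffered prefix code cannot obtain the second term above.

The two answers differ for the following reason. Overflow is caused by an atypical stretch of symbols whose length is of order $B=\lg N$ and fluctuates by order $\sqrt B$. Under a deadline, Kraft's inequality makes the stretches of all these lengths share one budget. A memory limit gives each length its own budget.

A similar saving is known for block codes without the prefix condition [11], [12], where the decoder is told where the block and its codeword begin and end. In a stream, the stretch begins at an unpredictable time, and a counter recording its age would cost $\lg B$ bits, twice the saving. Our encoder collects the saving early, while it still has memory to spare, and then discards its counter. The construction is an existence proof, and we make no claim about its computational cost.

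## II. The Tilted Distribution

Label the symbols so that $0$ is most probable, and define

$$q(i)\triangleq\frac{p(i)^\alpha}{\sum_jp(j)^\alpha},\qquad A(i)\triangleq\frac1{Mq(i)}\ge\frac1M .$$

For a string $v$ of length $|v|$, let $S(v)=\sum_j\ln A(v_j)$. Extend $p$ and $q$ to strings by products, and to sets of strings by sums. By (1), $\sum_j p(j)^\alpha=M^{\alpha\beta}$, so

$$q(v)=M^{-|v|}e^{-S(v)},\qquad p(v)=q(v)e^{-\beta S(v)}. \tag{2}$$

Write $\mathbb P$ and $\mathbb E$ for the source law and its expectation, and $\mathbb Q$ for the law of independent symbols with distribution $q$. Put $S_n=S(X^n)$ and $\lambda(s)=\mathbb E A(X_1)^s$.

We have $\lambda(0)=\lambda(\beta)=1$, and (1) gives a $\beta'>\beta$ with $\lambda(\beta')<\infty$. The function $A$ is not constant, since otherwise $P$ would be uniform and $H=H_\alpha$. Hence $\lambda$ is strictly convex, $\lambda<1$ on $(0,\beta)$, and $A(0)<1$. Under $\mathbb Q$ the steps of $S_n$ have mean $\mu=\lambda'(\beta)>0$ and finite variance. With $\lambda_0=\lambda(\beta/2)<1$, Markov's inequality and (2) give, for all real $x$,

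$$\mathbb P(S_n\ge-x)\le e^{\beta x/2}\lambda_0^n,\qquad \mathbb Q(S_n\le x)\le e^{\beta x/2}\lambda_0^n. \tag{3}$$

We need three standard estimates. The second is a weak form of the Kesten–Goldie theorem [18].

**Lemma 1.** *For all $t>0$ and $k\ge1$:*

*(a)* $\sum_{n\ge0}\mathbb P(e^{S_n}>t)\le Ct^{-\beta}$;

*(b)* $\mathbb P\big(\sum_{n\ge0}e^{S_n}>t\big)\le Ct^{-\beta}$;

*(c) at most $C/(t\sqrt k)$ strings $w$ of length $k$ have $q(w)\ge t$.*

*Proof.* (a) Under $\mathbb Q$, the expected number of visits of $S_n$ to any unit interval is at most $\sum_n\mathbb Q(S_n\le1)\le C$, by the Markov property at the first visit. By (2), the sum in (a) is therefore at most $\sum_{j\ge0}C(te^j)^{-\beta}$.

(b) Choose $b>0$ with $b\sum_{j\ge1}j^2e^{1-j}\le1$. If the sum exceeds $t$, then either some term exceeds $t$, or for some $j\ge1$ more than $bj^2$ terms lie in $(te^{-j},te^{1-j}]$. In the latter case, $e^{S_n}$ enters this interval and lies in it again at least $\lfloor bj^2\rfloor$ steps after first entering. By (a) and (3), this has probability at most $Ct^{-\beta}e^{\beta j}\lambda_0^{bj^2}$. These bounds are summable in $j$.

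(c) The Kolmogorov–Rogozin inequality [17, Ch. III] says that a sum of $k$ independent copies of a nonconstant random variable lies in any unit interval with probability at most $C/\sqrt k$. Apply it to $S_k$ under $\mathbb Q$. It shows that at most $C/(te^j\sqrt k)$ strings have $te^j\le q(w)<te^{j+1}$. Sum over $j\ge0$. ∎

## III. Arbitrary Encoders with Finite Memory

We first show that no encoder does better than $\varepsilon_N$.

**Theorem 1.** *Assume (1) and let $N\ge2$. Every $N$-state encoder satisfies $\mathbb E\tau\le C/\varepsilon_N$ and*

$$\mathbb P(\tau\le n)\ge c\min(1,n\varepsilon_N)\qquad\text{for all }n\ge C\lg N.$$

*This remains true if its transition map may depend on time.*

The proof uses two lemmas. The first identifies the stretches that cause overflow.

**Lemma 2.** *There are constants $\kappa,D>0$ with the following property. For $L\ge1$, let $V_L$ be the set of strings $v$ such that every nonempty proper prefix $v'$ has $0<S(v')\le L$, and*

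$$L<S(v)\le L+D,\qquad \big||v|-L/\mu\big|\le D\sqrt L .$$

*Then $V_L$ is prefix-free and $q(V_L)\ge2\kappa$.*

*Proof.* The set is prefix-free by definition. Since $\mu>0$, the probability $\mathbb Q(S_n>0\text{ for all }n\ge1)$ is positive. Call it $4\kappa$.

Let $\nu$ be the first $n$ with $S_n>L$. Lorden's inequality [16] gives $\mathbb E_{\mathbb Q}(S_\nu-L)\le\mathbb E_{\mathbb Q}S_1^2/\mu$. Wald's identities then give $\mathbb E_{\mathbb Q}\nu\le CL$ and $\mathbb E_{\mathbb Q}(S_\nu-\mu\nu)^2\le CL$, so $\mathbb E_{\mathbb Q}|\nu-L/\mu|\le C\sqrt L$. For large $D$, each of the two displayed conditions therefore fails for $X^\nu$ with $\mathbb Q$-probability at most $\kappa$. ∎

Given a stopping time $\tau$, call a string $x^n$ *live* if $\tau>n$ when the source begins with $x^n$. The parameter $d$ in the next lemma is needed in Section VI.

**Lemma 3.** *Let $d\ge0$ be an integer and $L\ge\max(1,d\ln2)$. Suppose that for every live string $x$,*

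$$q\big(\{v\in V_L:\ xvw\text{ is live for some }w\text{ of length }d\}\big)\le\kappa. \tag{4}$$

*Then $\mathbb E\tau\le Ce^{\beta L}$, and $\mathbb P(\tau\le n)\ge c\min(1,ne^{-\beta L})$ for $n\ge CL$.*

*Proof.* Cut the source into independent, identically distributed pieces as follows. A piece runs until its own partial sum $S$, after at least one symbol, first lies outside $(0,L]$. If that sum exceeds $L$, the piece takes $d$ more symbols. Let $0=t_0<t_1<\cdots$ be the boundaries between pieces. By (3) and Lemma 1(a),

$$\mathbb Et_1\le\sum_{n\ge0}\lambda_0^n+Cde^{-\beta L}\le C.$$

By (2), (4) and Lemma 2, on any live past at time $t_j$, the next piece has probability at least $\epsilon=\kappa e^{-\beta(L+D)}$ of beginning with a $v\in V_L$ outside the set in (4). In that event, $t_j<\tau\le t_{j+1}\le t_j+CL$. Hence $\mathbb P(\tau>t_j)\le(1-\epsilon)^j$, and

$$\mathbb E\tau\le\mathbb Et_1\sum_j\mathbb P(\tau>t_j)\le C/\epsilon .$$

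The events just described are disjoint for different $j$. So, once $n$ is a large enough multiple of $L$,

$$\mathbb P(\tau\le n)\ge\epsilon\sum_j\mathbb P(t_j\le n/2,\ \tau>t_j).$$

If $\mathbb P(\tau\le n)\le1/2$, Markov's inequality shows that every term with $j\le n/(8\mathbb Et_1)$ is at least $1/4$. This proves the second claim. ∎

*Proof of Theorem 1.* A live string has at most $NM^n$ live extensions by $n$ symbols, because each is determined by $n$ letters and one state. A string of length $n$ in $V_L$ has $q(v)\le M^{-n}e^{-L}$, and at most $2D\sqrt L+1$ lengths occur. With $d=0$, the left side of (4) is thus at most $(2D\sqrt L+1)Ne^{-L}$. This is at most $\kappa$ when $e^L$ is a large enough constant times $N\sqrt{\lg N}$. Apply Lemma 3. ∎

## IV. Interval Coding with Forced Output

Both of our constructions use an arithmetic coder matched to $q$. It must emit one letter per symbol, even when its interval straddles a digit boundary, so we clip the interval. Altering intervals to avoid such boundaries is a familiar device; see [14] for its use in limiting delay. All intervals below are open.

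**Procedure for One Interval Step**

The input is an interval $I\subseteq(0,1)$ and a symbol $x$.

1. Divide $I$ into consecutive intervals of lengths $|I|q(0),|I|q(1),\ldots$. Start from the right end if $1$ is an endpoint of $I$, and from the left end otherwise. Let $J$ be the interval for $x$.
2. Send the least letter $y$ that maximizes the length of $J\cap(y/M,(y+1)/M)$.
3. Replace $I$ by $I'=(MJ-y)\cap(0,1)$.

The step is a *cut* if $J$ contains a multiple of $1/M$. It is a *reset* if $I'=(0,1)$. Three facts follow directly from the procedure.

- **(F1)** Without a cut, $|I'|=|I|/A(x)$. Without a reset, $J$ meets at most two of the cells in step 2, so $|I'|\ge|I|/(2A(x))$.
- **(F2)** After a cut, $I'$ has $0$ or $1$ as an endpoint.
- **(F3)** Suppose two runs send the same letters, and either start from disjoint intervals or start from the same interval and read different strings. Then they end with disjoint intervals.

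A cut can halve the interval, so we need cuts to be rare.

**Lemma 4.** *The following holds for every sufficiently large integer $k_0$. Let $0<u<M^{-k_0}$. Let $V$ be a set of strings, with disjoint intervals $J_v\subseteq(0,u)$ for $v\in V$, such that $uq(v)/2\le|J_v|\le uq(v)$ and $J_v$ contains a multiple of $M^{-|v|}$. Then $q(V)\le4^{-\beta}/2$. The same holds with $(1-u,1)$ in place of $(0,u)$.*

*Proof.* Fix $\eta>0$ with $e^{\beta\eta/2}\lambda_0<1$, and consider the strings of length $k$ in $V$. If there are any, then $M^ku>1$, so $k>k_0$. By (3), those with $S(v)\le\eta k$ have total $q$-measure at most $(e^{\beta\eta/2}\lambda_0)^k$.

For each of the others, $M^kJ_v$ contains an integer and has length at most $e^{-\eta k}$. The points of $(0,M^ku)$ within this distance of an integer have measure at most $4e^{-\eta k}M^ku$. These strings therefore have total $q$-measure at most $8e^{-\eta k}$.

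Sum both bounds over $k>k_0$. The last assertion follows by reflection. ∎

Fix such a $k_0$, large enough that also $\lambda_1\triangleq2^{\beta/(2k_0)}\lambda_0<1$. Call an interval *short* if its length is less than $u_*=M^{-k_0}$, and *long* otherwise.

**Lemma 5.** *Run interval steps from an interval of length $u_0$. Let $I_n$ be the interval after $n$ steps, $u_n$ its length, and $G_n$ the event that none of these steps is a reset. Then*

$$\mathbb P(G_n)\le Ce^{-c_0n},\qquad \mathbb E[u_n^{-\beta};G_n]\le C.$$

*Here $C$ may depend on $u_0$, but $c_0>0$ depends only on $P$ and $M$.*

*Proof.* Let $E_n$ be the event that $I_1,\ldots,I_n$ are all short, and let $\chi$ count the cuts in these $n$ steps. On $E_n$, (F1) gives

$$u_n\ge u_0e^{-S_n}2^{-\chi}. \tag{5}$$

By (F2), a cut that leaves a short interval is followed by at least $k_0$ steps without a cut. So $\chi\le1+n/k_0$ on $E_n$. Since $u_n\le1$, (3) and (5) give

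$$\mathbb P(E_n)\le(2/u_0)^{\beta/2}\lambda_1^n. \tag{6}$$

Next, there is a constant $k_1$ such that $k_1$ consecutive symbols $0$ force a reset from any long interval. Each $0$ multiplies the length by $1/A(0)>1$ until a cut or reset occurs, and this must happen within a bounded number of steps. A cut that is not a reset leaves length at least $u_*/2$ and an endpoint at $0$ or $1$. From then on, the interval $J$ for symbol $0$ keeps that endpoint and grows geometrically until it contains a whole cell.

Let $t_1<t_2<\cdots$ be the positive times at which the interval is long. By (6), $t_1$ has an exponential tail. So does each later gap, uniformly given the past. The probability of no reset by time $t_{i+1}$ is at most $(1-p(0)^{k_1})^{\lfloor i/k_1\rfloor}$. Take $i=\lfloor\epsilon n\rfloor$ for a small constant $\epsilon$. Chernoff's bound makes $\mathbb P(t_{i+1}>n)$ exponentially small in $n$. None of these exponential rates depends on $u_0$, which proves the first inequality.

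For the second, suppose a cut has just left a short interval. Consider the continuations whose last step is the next cut, and pull their final intervals $J$ back into the present interval. Lemma 4 applies to them, so the $\mathbb Q$-probability of another cut is at most $4^{-\beta}/2$. Hence $\mathbb Q(E_n,\ \chi\ge j)\le(4^{-\beta}/2)^{j-1}$ for $j\ge1$. By (2) and (5),

$$\mathbb E[u_n^{-\beta};E_n]\le u_0^{-\beta}\,\mathbb E_{\mathbb Q}[2^{\beta\chi};E_n]\le C'u_0^{-\beta},$$

where $C'$ depends on neither $n$ nor the starting interval. Splitting $G_n$ according to the last positive time, if any, at which the interval is long gives

$$\mathbb E[u_n^{-\beta};G_n]\le C'u_0^{-\beta}+C'u_*^{-\beta}\sum_{t\ge1}\mathbb P(G_t)\le C.\qquad∎$$

## V. Encoders of Optimal Order

The bound of Theorem 1 is attained without any dependence on time.

**Theorem 2.** *Assume (1). For every $N\ge2$ there is an $N$-state encoder with $\mathbb P(\tau\le n)\le Cn\varepsilon_N$ for all $n\ge1$, and hence with $\mathbb E\tau\ge c/\varepsilon_N$.*

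When memory is nearly full, the encoder stores its backlog last-in first-out in one positive integer $z$, as in Duda's asymmetric numeral systems [13]. List the pairs $(z,x)$ in nondecreasing order of $z/q(x)$, and let $\pi(z,x)$ be the position of $(z,x)$. At most $\sum_x\lfloor tq(x)\rfloor\le t$ pairs have $z/q(x)\le t$. So $\pi$ is a well-defined injection, and

$$z\le\pi(z,x)\le z/q(x),\qquad \lceil\pi(z,x)/M\rceil\le A(x)z+1. \tag{7}$$

It suffices to treat large $N$ and to use $O(N)$ states, since a constant factor in $N$ changes $\varepsilon_N$ only by a constant factor. Put $B=\lceil\lg N\rceil$ and $T=MB^2$. Fix $\delta\in(0,1/2]$ with

$$\big(M^{\beta'}\lambda(\beta')\big)^{2\delta}\le2^{(\beta'-\beta)/2},$$

and set

$$m=\lfloor\delta B\rfloor,\qquad k=\Big\lfloor m\min\Big(1,\frac{c_0}{2\beta\ln M}\Big)\Big\rfloor .$$

Both $m$ and $k$ are of order $B$, and $M^{\beta k}\le e^{c_0m/2}$. The proof will choose two integer constants $K,g\ge2$, and a table $h(z,r)$ with values in $\{0,\ldots,M-1\}$.

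**Procedure for Rank-and-Stack Coding**

The encoder works in cycles. Each cycle begins with a *carry* $\xi\in\{1,\ldots,K\}$. The first carry is $1$.

1. *Interval phase.* Run $m$ interval steps from $((\xi-1)/K,\xi/K)$. If a reset occurs, end the cycle at once, with next carry $1$.
2. *Ranking phase.* Let $v$ consist of the carry and the $m$ symbols read. Let $I_v$ be the resulting interval, and put $b(v)=\min(1,M^k|I_v|)$. While the next $k$ symbols $w$ arrive, send the first $k$ base-$M$ digits of the left endpoint of $I_v$. List all pairs $(v',w')$ that produce the same $m+k$ letters, in nonincreasing order of $b(v')q(w')$, with a fixed rule for ties. Let $z$ be the position of $(v,w)$, and forget everything else.
3. *Stack phase.* Set $r=0$. While $z>T$ and $r<k$, do the following. Read $x$, put $z'=\lceil\pi(z,x)/M\rceil$, and send $(\pi(z,x)+h(z',r))\bmod M$. Replace $z$ by $z'$. Increase $r$ by one if the letter was $0$, and set $r=0$ otherwise.
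4. *Marker phase.* Put $j=k-r$. For each of the next $j$ symbols $x$, send $0$ and replace $z$ by $\pi(z,x)$. Then replace $z$ by $(k+1)z-j$.
5. *Draining phase.* Work in rounds of $g$ symbols. For each of the first $g-1$, send $\pi(z,x)\bmod M$ and replace $z$ by $\lceil\pi(z,x)/M\rceil$. For the last, replace $z$ by $\pi(z,x)$. If now $z\le K$, send $0$ and end the cycle with next carry $z$. Otherwise send $1$ and begin another round.

The state consists of the phase and the data in the following table. The encoder overflows if its next state would violate the stated restriction.

| Phase | Data stored | Restriction | Number of states |
|---|---|---|---|
| 1, 2 | carry, and string $x$ read in this cycle | $q(x)\ge B/N$ | $\le K(m+k)N/B$ |
| 3 | $z$ and $r$ | $z(r+1)^2\le N$ | $\le2N$ |
| 4 | $z$, $j$, and steps remaining | $z\le N/B^2$ | $\le k^2N/B^2$ |
| 5 | $z$, and position in the round | $z\le N/B^2$ | $\le gN/B^2$ |

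The total is $O(N)$. Phase 2 gains the factor $\sqrt B$, and Phase 3 preserves it without counting elapsed time. Phases 4 and 5 let the decoder find the end of the cycle.

*Proof of Theorem 2.*

**Losslessness.** The letters alone determine the cycle boundaries. By (F3), if one choice of carry and symbols produces a reset, no other choice produces the same letters. So a reset is visible in the letters, which then also determine the carry and symbols of that cycle. Without a reset, Phases 1 and 2 last $m+k$ steps. Phase 4 ends exactly when the letters sent since the start of Phase 3 first contain $k$ consecutive zeros. Phase 5 ends with the first round whose last letter is $0$.

Given the final state as well, decode backward. In Phases 1 and 2, the state lists the carry and the symbols. Every step of Phases 3–5 can be undone: the new $z$ and the letter sent determine $\pi(z,x)$, with $r$ read from the preceding letters in Phase 3. The number $(k+1)z-j$ determines $z$ and $j$, and $j$ locates the end of Phase 3. During Phase 4, the state locates it directly.

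The value of $z$ at the start of Phase 3, together with the first $m+k$ letters, gives $(v,w)$ and hence the carry. If the previous cycle ended by draining, this carry is its final $z$, so backward decoding continues. If it ended by a reset, it has already been decoded.

It remains to show that one cycle overflows with probability at most $C\varepsilon_N$. We run the cycle without the restrictions in the table and bound the probability that it violates one. For now, let the entries of $h$ be independent and uniform, and include them in $\mathbb P$ and $\mathbb E$. Constants $C$ may depend on $K$ and $g$, which will themselves depend only on $P$ and $M$.

**Phases 1 and 2.** By Markov's inequality and the choice of $\delta$, a violation has probability at most

$$\mathbb P\big(q(X^{m+k})<B/N\big)\le(B/N)^{\beta'}\big(M^{\beta'}\lambda(\beta')\big)^{m+k}\le CB^{\beta'}N^{-(\beta+\beta')/2}=o(\varepsilon_N).$$

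**The rank.** Let $z_0$ be the position computed in Phase 2, with $z_0=0$ if the cycle ends in Phase 1. The intervals $I_{v'}$ belonging to one list are disjoint by (F3), and their left endpoints lie within one interval of length $M^{-k}$. Shortening each from the right to length at most $M^{-k}$ shows that $\sum_{v'}b(v')\le2$. In particular, the weights are summable and the list is well defined. Applying Lemma 1(c) for each $v'$ gives

$$z_0\le\sum_{v'}\frac{C\,b(v')}{b(v)q(w)\sqrt k}\le\frac{C}{\sqrt k}\,e^{S(w)}\max\big(M^k,|I_v|^{-1}\big).$$

The string $w$ is independent of $v$, and $\mathbb Ee^{\beta S(w)}=1$. Lemma 5 now gives the central estimate

$$\mathbb Ez_0^\beta\le Ck^{-\beta/2}\big(M^{\beta k}e^{-c_0m}+1\big)\le CB^{-\beta/2}. \tag{8}$$

**Phase 3.** From here on, all events include the condition that this phase is reached. Restart time and $S_n$ at its beginning. Let $\sigma$ be its duration, and $(z_n,r_n)$ the data after $n$ steps. While $z>T$, (7) gives $z'\le A(x)z(1+B^{-2})$. Hence

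$$z_n\le z_0e^{S_n+1}\qquad\text{for }n\le\min(\sigma,B^2). \tag{9}$$

By (3), (8) and (9),

$$\mathbb P(\sigma>B^2)\le C\,\mathbb E\big[z_0^{\beta/2}\big]\lambda_0^{B^2}=o(\varepsilon_N).$$

The recursion for $z_n$ does not involve $h$. Given the source sequence, the event $\{\sigma\ge n,\ r_n=r\}$ prescribes the values of the $r$ entries $h(z_{n-r+i+1},i)$, $0\le i<r$. These entries are distinct because their second arguments differ. Therefore

$$\mathbb P(\sigma\ge n,\ r_n=r\mid\text{source})\le M^{-r}. \tag{10}$$

The walk $S_n$ is independent of $z_0$. By (8)–(10) and Lemma 1(a), the probability of a violation in this phase at some time $n\le B^2$ is at most

$$\sum_{r\ge0}M^{-r}\sum_{n\ge0}\mathbb P\big(z_0e^{S_n+1}(r+1)^2>N\big)\le CN^{-\beta}\,\mathbb Ez_0^\beta\sum_{r\ge0}M^{-r}(r+1)^{2\beta}\le C\varepsilon_N .$$

**Phases 4 and 5.** Let $Z$ be the value of $z$ at the start of Phase 5. Put $Z=0$ if the cycle ends in Phase 1 or if $\sigma>B^2$; the latter event has already been counted.

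Each step of Phase 4 multiplies $z$ by at most $1/q(x)$, and $\mathbb Eq(X_1)^{-\beta}=M^\beta$. Phase 3 ends either with $z\le T$, or with $r=k$ and hence $j=0$. Use Lemma 5 in the first case and (8)–(10) in the second:

$$\mathbb EZ^\beta\le C(k+1)^\beta\big(T^\beta M^{\beta k}e^{-c_0m}+B^2M^{-k}\big)\le CN^{-\gamma}. \tag{11}$$

Here $\gamma\in(0,\beta)$ can be chosen from $c_0,\delta,\beta$ and $M$ alone, so it does not depend on $K$ or $g$.

Put $s=\beta-\gamma/2$, and fix $\lambda_2$ with $\lambda(s)<\lambda_2<1$. For every $\eta>0$ there is a $C_\eta$ with $(a+1)^s\le(1+\eta)a^s+C_\eta$ for all $a\ge0$. By (7), each of the first $g-1$ steps of a round thus takes $z$ to a value $z'$ with $\mathbb E[(z')^s\mid z]\le\lambda_2z^s+C_1$. The last step satisfies $\mathbb E[(z')^s\mid z]\le M^sz^s$.

Choose $g$ so that $M^s\lambda_2^{g-1}\le1/4$, and $K$ so that $M^sC_1/(1-\lambda_2)\le K^s/4$. A round that starts from $z$ then ends with $s$th moment at most $(z^s+K^s)/4$. This is at most $z^s/2$ when $z>K$, which holds at the start of every round after the first. Within a round, the $s$th moment grows by at most a constant factor. So the conditional expectation, given $Z$, of the sum of $z^s$ over all of Phase 5, including its initial value, is at most $CZ^s$.

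By (7), $z$ never exceeds $Z$ during Phase 4. Also $Z^s\le Z^\beta$, since $Z$ is an integer. Markov's inequality and (11) now bound the probability that $\sigma\le B^2$ and a violation occurs in Phase 4 or 5 by

$$C(B^2/N)^s\,\mathbb EZ^s\le CB^{2\beta}N^{-\beta-\gamma/2}=o(\varepsilon_N).$$

**Fixing the table.** Add these bounds, and sum over the $K$ possible carries. The total, averaged over $h$, is at most $C\varepsilon_N$. So some fixed $h$ gives overflow probability at most $C\varepsilon_N$ per cycle, whatever the carry. Cycles begin at stopping times, and at most $n$ of them begin before time $n$. Thus $\mathbb P(\tau\le n)\le Cn\varepsilon_N$. ∎

As an example, take the geometric source $p(i)=(1-\theta)\theta^i$ with $\theta=9/25$, and a channel carrying two bits per symbol, so that $M=4$. Then $\sum_i\sqrt{p(i)}=2$, so $H_{1/2}(P)=2$ and $\beta=1$.

For $a=16/9$ we have $\theta+\theta^2\le1/a$. By [1, Theorem 1], the unary code then minimizes $\log_a\sum_ip(i)a^{n(i)}$, and direct summation shows that the minimum is exactly $2$. By the criterion of [9] and [2], the best symbol-by-symbol prefix code therefore has overflow exponent $\lg(16/9)\approx0.830$. With a $B$-bit buffer, its mean time to overflow is roughly $2^{0.83B}$. Theorem 3 below gives $\Theta(2^B)$ for the best code with the same deadline. Theorems 1 and 2 give $\Theta(2^B\sqrt B)$ for the best encoder with the same memory.

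## VI. Delay Penalties

The same methods apply when time, rather than memory, is limited. A *code with deadline $d$* sends a letter $y_n$ that may be any function of $x^n$. At each time $n>d$, its decoder guesses $x_{n-d}$ from $y^n$. Let $\tau$ now be the time of the first wrong guess. For finite alphabets, [10] shows that the best exponent of the symbol error probability is $\beta\lg M$ per unit of delay. The next theorem gives the exact order for the time of the first error.

**Theorem 3.** *Assume (1) and let $d\ge1$. Every code with deadline $d$ satisfies $\mathbb E\tau\le CM^{\beta d}$ and*

$$\mathbb P(\tau\le n)\ge c\min(1,nM^{-\beta d})\qquad\text{for all }n\ge Cd.$$

*Some code with deadline $d$ satisfies $\mathbb P(\tau\le n)\le CnM^{-\beta d}$ for all $n\ge1$, and hence $\mathbb E\tau\ge cM^{\beta d}$.*

*Proof.* Fix a live string $x$. For each $v$ in the set in (4), choose one $w$ of length $d$ such that $xvw$ is live, and record the $|v|+d$ letters sent while $vw$ is read. Suppose the record for $v$ is a prefix of the record for $v'$. The decoder's guesses are correct in both cases, so $v$ is a prefix of $v'$, and thus $v=v'$.

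Kraft's inequality now gives $\sum_vM^{-|v|}\le M^d$. By (2), the left side of (4) is at most $M^de^{-L}$. Take $e^L=M^d/\kappa$ and apply Lemma 3. This proves the bounds for every code.

For the construction, run interval steps indefinitely from $(0,1)$. After each step, move both endpoints inward to the nearest multiples of $M^{-d}$. This removes length at most $2M^{-d}$. If the interval vanishes, send zeros from then on.

Suppose the interval has not vanished by time $n+d$. The letters $y_{n+1},\ldots,y_{n+d}$ name a cell of length $M^{-d}$ that meets $I_n$, and hence lies in $I_n$. Fact (F3) still holds, so this cell and $y^n$ determine $x^n$. It therefore suffices to bound the probability that the interval vanishes.

Divide time into *segments*, each ending at its first step that is a cut or leaves a long interval. By (F2), a segment starts either from a long interval or from a short one with an endpoint at $0$ or $1$. Consider a segment that starts from length $u$, and restart time and $S_n$ at its beginning. Call it *bad* if $\sum_{t=1}^ne^{S_t}>uM^d/8$ at one of its steps $n$. By Lemma 1(b),

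$$\mathbb P(\text{bad})\le C(uM^d)^{-\beta}. \tag{12}$$

In a segment that is not bad, (F1) gives, as long as there has been no cut,

$$u_ne^{S_n}\ge u-2M^{-d}\sum_{t=1}^ne^{S_t}\ge3u/4 .$$

At a final cut that is not a reset, it gives $u_ne^{S_n}\ge u/2-u/4=u/4$ in the same way. So the interval can vanish only in a bad segment.

Let $V$ be the set of strings that form a complete segment, are not bad, and leave a short interval. Call the length of that interval $u'$. By (2),

$$\mathbb E[(u')^{-\beta};V]\le(4/u)^\beta q(V). \tag{13}$$

The set $V$ is prefix-free, so $q(V)\le1$. Each of its strings ends with a cut. Pulled back into the starting interval, their final intervals $J$ are disjoint and have lengths between $3uq(v)/4$ and $uq(v)$. If the starting interval is short, Lemma 4 therefore applies, and the right side of (13) is at most $u^{-\beta}/2$.

Now start from a long interval. By (12) and (13), the probability of a bad segment before the interval is next long is at most

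$$C(u_*M^d)^{-\beta}\Big(1+4^\beta\sum_{i\ge0}2^{-i}\Big)\le CM^{-\beta d}.$$

Summing over the times before $n$ at which the interval is long completes the proof. ∎

Finally, let $M$ be a power of two, and consider a binary prefix code followed by a FIFO buffer of $B$ bits. The code may even be reselected at every step from past symbols. Until overflow, each codeword leaves the buffer within $d=\lceil B/\lg M\rceil$ steps, so the system is a code with deadline $d$. By Theorem 3, its mean time to overflow is at most $C2^{\beta B}$. Under (1), Theorem 2 therefore improves on every such system by a factor of order at least $B^{\beta/2}$.
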